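# A Short Convergence Proof for the Optimally Scaled Memoryless Symmetric Rank One Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** Leong and Hassan showed that an optimally scaled memoryless symmetric rank one (SR1) method with Wolfe line search converges globally and $R$-linearly when the objective is twice continuously differentiable and uniformly convex on a convex level set. We give a short, self-contained proof which uses no eigenvalue, trace or determinant of the SR1 matrix. It rests on one identity, which shows at once that the matrix is positive definite and that it turns no vector through a larger angle than the one between the last step and the last change of gradient. The proof covers the inverse update that Leong and Hassan implement. It also covers their direct update, after a misprinted scaling factor is corrected, and an example shows that the correction is necessary.

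**Key words:** *unconstrained optimization, symmetric rank one method, memoryless method, optimal scaling, linear convergence*

**Mathematics Subject Classification:** *65K10, 90C06, 90C53*

## 1 Introduction

Consider the problem

$$\min f(x),\quad x\in R^n, \tag{1.1}$$

for a smooth function $f$ with gradient $g$, and write $g_k=g(x_k)$. A quasi-Newton method with line search takes the steps

$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_k=-B_k^{-1}g_k. \tag{1.2}$$

We require the steplength $\lambda_k>0$ to satisfy the Wolfe conditions [11]. In terms of $s_k=x_{k+1}-x_k$, these are

$$f(x_{k+1})\le f(x_k)+\beta_1g_k^Ts_k, \tag{1.3}$$

$$g_{k+1}^Ts_k\ge\beta_2g_k^Ts_k, \tag{1.4}$$

with $0<\beta_1<1/2$ and $\beta_1<\beta_2<1$.

In a memoryless method, which goes back to Perry [7] and Shanno [9], $B_{k+1}$ is obtained by updating a multiple of the identity with the single pair $s_k$ and $y_k=g_{k+1}-g_k$. For the SR1 update this multiple must be chosen with care, since the result can be indefinite. Wolkowicz [12] and Osborne and Sun [6] studied scalings that keep it positive definite. Leong and Hassan [3] used the optimally conditioned scaling in a memoryless method, and their Theorem 3.3 gives global and $R$-linear convergence for uniformly convex $f$. Other variants of the memoryless SR1 method are analysed in [1, 4].

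The proof in [3] takes the eigenvalues of $B_{k+1}$ from [12] and bounds the resulting radicals. It then passes through the trace and the determinant to an angle condition, and finally quotes a contraction estimate of Powell [8]. The shortest route we know in the literature would instead compute the eigenvalues directly, as Uschmajew and Vandereycken do for this matrix [10, Lemma 3.1], and bound the angle by the condition number. That route still has to find the eigenvalues, estimate them, and treat a vanishing SR1 denominator as a further case.

Here these steps are replaced by the identity

$$\frac{\|v\|^2}{\|s_k\|^2}+\frac{\|B_{k+1}v\|^2}{\|y_k\|^2}=\frac{2\,v^TB_{k+1}v}{s_k^Ty_k}\qquad(v\in R^n),$$

valid whenever $s_k^Ty_k>0$. Its proof consists in checking the one vector $v=s_k$, for which it reads $1+1=2$. The explicit value of the scaling factor is never used.

The identity is an equality case of the Diaz–Metcalf inequality [2], and the way we draw an angle bound from it is a classical route to the Kantorovich inequality. Both the identity and the bound could therefore be deduced from the eigenvalues in [10, 12]. Our contribution is to obtain them without that information. The line search estimate that follows is the standard one of Wolfe, Zoutendijk and Powell (see [5, Chapter 3] and [8]), and we include its proof.

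Section 2 defines the update and proves the identity. Section 3 proves the convergence theorem and sharpens its rate when $B_0=I$. Section 4 gives the example concerning the misprint.

## 2 Optimal Scaling and a Quadratic Identity

All norms are Euclidean. Let $s,y\in R^n$ satisfy $s^Ty>0$. The *optimal scaling factors* are the roots of

$$p(t)=t^2-2\,\frac{y^Ty}{s^Ty}\,t+\frac{y^Ty}{s^Ts},$$

which are real by the Cauchy–Schwarz inequality. Let $\gamma$ be either root, put $u=y-\gamma s$, and define the safeguarded SR1 update of $\gamma I$ by

$$S(s,y)=\begin{cases}\gamma I+\dfrac{uu^T}{u^Ts}&\text{if }u^Ts\ne0,\\[2mm] \gamma I&\text{if }u^Ts=0.\end{cases} \tag{2.1}$$

The memoryless SR1 method has a direct and an inverse form:

$$B_{k+1}=S(s_k,y_k)\qquad\text{or}\qquad B_{k+1}^{-1}=S(y_k,s_k). \tag{2.2}$$

We allow either form and either root at each iteration.

With the smaller root, the inverse form is exactly the update (2.6), (2.8) of [3], which is the one implemented there. The direct form with the smaller root is the update (2.3)–(2.5) of [3], except that the starting matrix $\gamma_kI$ is printed there as $(1/\gamma_k)I$. Section 4 shows that this has to be corrected. One may instead keep $(1/\gamma_k)I$ and take $\gamma_k$ from (2.6) of [3]. Then $1/\gamma_k$ is the larger root of $p$, so this reading is also included in (2.2).

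**Lemma 2.1.** *Let $s^Ty>0$, and let $B=S(s,y)$ or $B^{-1}=S(y,s)$. Then $B$ is well defined, symmetric and positive definite, and for every $v\in R^n$*

$$\frac{\|v\|^2}{\|s\|^2}+\frac{\|Bv\|^2}{\|y\|^2}=\frac{2\,v^TBv}{s^Ty}. \tag{2.3}$$

*Consequently, for $v\neq0$,*

$$\frac{v^TBv}{\|v\|\,\|Bv\|}\ge\frac{s^Ty}{\|s\|\,\|y\|}. \tag{2.4}$$

*Proof.* Let $B=S(s,y)$. The left side of (2.3) minus the right side equals $v^Tp(B)v/\|y\|^2$, so it suffices to show that $p(B)=0$. This is clear if $B=\gamma I$. Otherwise, expanding $p(B)$ gives, for some scalar $\tau$,

$$p(B)=p(\gamma)I+\tau uu^T=\tau uu^T.$$

Since $Bs=y$, equation (2.3) holds for $v=s$. Thus $\tau(u^Ts)^2=0$, and so $\tau=0$. This proves (2.3), which in turn shows that $v^TBv>0$ for $v\ne0$.

For the inverse form, apply what we have just proved to $S(y,s)$ and the vector $Bv$. This gives positive definiteness and the same equation (2.3).

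Finally, the left side of (2.3) is at least $2\|v\|\|Bv\|/(\|s\|\|y\|)$, which gives (2.4). □

## 3 Convergence Results

We work under the hypotheses of [3]. (The inequality that defines the level set is printed there in reverse.)

**Assumption 3.1.** The function $f$ is twice continuously differentiable, with Hessian $G$. The level set $D=\{x: f(x)\le f(x_0)\}$ is convex, and there are constants $0<M_1\le M_2$ with

$$M_1\|z\|^2\le z^TG(x)z\le M_2\|z\|^2\qquad(x\in D,\ z\in R^n).$$

The next lemma collects the familiar consequences of this assumption.

**Lemma 3.2.** *Under Assumption 3.1, $f$ has a unique global minimizer $x^*$, and for $x\in D$*

$$\frac{M_1}{2}\|x-x^*\|^2\le f(x)-f(x^*)\le\frac{\|g(x)\|^2}{2M_1}. \tag{3.1}$$

*If $x$ and $x+s$ lie in $D$ and $y=g(x+s)-g(x)$, then*

$$M_1\|s\|^2\le s^Ty\le M_2\|s\|^2,\qquad\|y\|^2\le M_2\,s^Ty. \tag{3.2}$$

*Proof.* For $x,z\in D$, Taylor's theorem gives

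$$f(z)\ge f(x)+g(x)^T(z-x)+\frac{M_1}{2}\|z-x\|^2\ge f(x)-\frac{\|g(x)\|^2}{2M_1}.$$

The first inequality with $x=x_0$ shows that the closed set $D$ is bounded. Hence $f$ has a global minimizer $x^*\in D$, and $g(x^*)=0$. Taking $x=x^*$ gives the left half of (3.1), and with it uniqueness. Taking $z=x^*$ gives the right half.

For (3.2), write $y=\bar Gs$ with $\bar G=\int_0^1G(x+ts)\,dt$. This symmetric matrix satisfies $M_1I\preceq\bar G\preceq M_2I$, and therefore also $\bar G^2\preceq M_2\bar G$. □

The iteration stops if $g_k=0$, and the statements below refer to the iterates that are produced. Let $\theta_k$ be the angle between $d_k$ and $-g_k=B_kd_k$, and put

$$c=2\beta_1(1-\beta_2)\in(0,1).$$

**Theorem 3.3.** *Let Assumption 3.1 hold and let $B_0$ be any symmetric positive definite matrix. Let $\{x_k\}$ be generated by (1.2) and (2.2), with any steplengths satisfying (1.3)–(1.4). Then every $B_k$ is positive definite, and*

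$$f(x_k)-f(x^*)\le r^k\big(f(x_0)-f(x^*)\big), \tag{3.3}$$

*where*

$$r=1-c\,\frac{M_1}{M_2}\min\Big\{\cos^2\theta_0,\ \frac{M_1}{M_2}\Big\}\in(0,1).$$

*Moreover, $\|x_k-x^*\|\le r^{k/2}\big[2(f(x_0)-f(x^*))/M_1\big]^{1/2}$, so $x_k$ converges $R$-linearly to $x^*$.*

*Proof.* Suppose that $x_k\in D$ and $B_k$ is positive definite, as is the case for $k=0$. If $g_k=0$, then $x_k=x^*$ by (3.1). Otherwise $g_k^Ts_k<0$, so $x_{k+1}\in D$ by (1.3). By (3.2),

$$q_k:=\frac{s_k^Ty_k}{\|s_k\|^2}\in[M_1,M_2].$$

In particular, Lemma 2.1 applies and $B_{k+1}$ is positive definite, which continues the induction. If $g_{k+1}\neq0$, then (2.4) with $v=d_{k+1}$ and (3.2) give

$$\cos^2\theta_{k+1}\ge\frac{(s_k^Ty_k)^2}{\|s_k\|^2\|y_k\|^2}\ge\frac{q_k}{M_2}\ge\frac{M_1}{M_2}. \tag{3.4}$$

Put $e_k=f(x_k)-f(x^*)$. Condition (1.4) says that $s_k^Ty_k\ge(1-\beta_2)|g_k^Ts_k|$. Using (1.3), then this inequality, and then (3.1), we obtain

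$$\begin{aligned}e_k-e_{k+1}&\ge\beta_1|g_k^Ts_k|\ \ge\ \frac c2\,\frac{(g_k^Ts_k)^2}{s_k^Ty_k}\\ &=\frac c2\,\frac{\|g_k\|^2\cos^2\theta_k}{q_k}\ \ge\ \frac{cM_1\cos^2\theta_k}{q_k}\,e_k.\end{aligned} \tag{3.5}$$

By (3.4) and $q_k\le M_2$, this yields $e_{k+1}\le re_k$ and hence (3.3). The bound on $\|x_k-x^*\|$ follows from (3.1). □

The method cannot break down. Indeed, Wolfe steplengths exist along any descent direction of a continuously differentiable function that is bounded below [5, Lemma 3.1].

The proof of Theorem 3.3 is complete, and the rest of this section records two by-products.

First, the bounds on $B_k$ that precede the theorem in [3] were not needed, but (2.3) supplies such bounds. Dropping one or the other term on its left side and using (3.2), we find for $k\ge1$ that

$$v^TB_kv\ge\tfrac12M_1\|v\|^2,\qquad \|B_kv\|\le2M_2\|v\|.$$

Second, the factors $q_k$ in (3.4) and (3.5) cancel over successive iterations. Multiplying such estimates and applying the arithmetic–geometric mean inequality, a device familiar from [8], gives a better rate.

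**Corollary 3.4.** *In Theorem 3.3, let $B_0=I$. Then (3.3) holds with $r=1-cM_1/M_2$.*

*Proof.* Put $\rho=cM_1/M_2$ and $t_j=cM_1\cos^2\theta_j/q_j\in(0,1)$. Then $t_0=\rho M_2/q_0$, and (3.4) gives $t_j\ge\rho\,q_{j-1}/q_j$ for $j\ge1$. Hence, for $k\geq1$,

$$\prod_{j<k}t_j\ge\rho^k\,\frac{M_2}{q_{k-1}}\ge\rho^k.$$

By (3.5) and two applications of the arithmetic–geometric mean inequality,

$$e_k\le e_0\prod_{j<k}(1-t_j)\le e_0\Big(1-\frac1k\sum_{j<k}t_j\Big)^k\le e_0(1-\rho)^k.\qquad\square$$

This is the same rate that (3.5) gives for steepest descent, where $\theta_k=0$.

## 4 A Numerical Example

We show that the starting matrix $(1/\gamma_k)I$, with $\gamma_k$ the smaller root of $p$ as printed in [3, (2.3)–(2.4)], cannot be retained. For $x=(\xi_1,\xi_2)^T$ let

$$f(x)=\tfrac12\xi_1^2+\tfrac43\xi_1\xi_2+\xi_2^2-3\xi_1.$$

The Hessian is constant and positive definite, so Assumption 3.1 holds. Take $x_0=0$ and $B_0=I$. The steplength $\lambda_0=1$ is exact and satisfies (1.3)–(1.4). It gives

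$$s_0=(3,0)^T,\qquad g_1=(0,4)^T,\qquad y_0=(3,4)^T,$$

and the roots of $p$ are $\gamma_0=5/9$ and $5$. The SR1 updates of $(1/\gamma_0)I$ and of $\gamma_0I$ are, respectively,

$$\begin{pmatrix}1&4/3\\4/3&-19/45\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1&4/3\\4/3&41/9\end{pmatrix}.$$

The first matrix is indefinite and gives $g_1^Td_1=80/11>0$. Since $f$ is convex, no positive steplength then satisfies (1.3), and the iteration breaks down at a point that is not stationary.

The second matrix is $S(s_0,y_0)$. It gives $d_1=(48/25,-36/25)^T$ and

$$\cos\theta_1=\frac35=\frac{s_0^Ty_0}{\|s_0\|\|y_0\|},$$

so the bound (2.4) is attained.

## 5 Conclusion

The optimally scaled memoryless SR1 matrix is a root of the same quadratic polynomial that defines its scaling factor. This fact gives positive definiteness and the angle condition together, for the direct and inverse forms and for both scaling factors. Under Assumption 3.1, global and $R$-linear convergence then follows from one line search estimate, with an explicit rate that is independent of the dimension when $B_0=I$.
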